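# Leave-One-Out Bounds of Any Fixed Accuracy in Nearly Quadratic Time for Multiclass Kernel Logistic Regression and Finite-Tolerance SVMs at Fixed C

Claude

*Autonomous unpublished manuscript*

**Abstract.** Passerini, Pontil and Frasconi bounded the leave-one-out (LOO) error of error correcting output codes of kernel machines, using only the machines trained on all $\ell$ examples. Their bound can equal 1 when the LOO error is 0. We replace it by upper and lower bounds that locate every LOO output to within a prescribed $\varepsilon$, for every kernel and every data set, with high probability over internal randomization. The bounds take $\ell^2\,\mathrm{polylog}(\ell)$ operations when the code, $\varepsilon$, and the product $C\kappa$ of the cost parameter and the largest kernel value are fixed. They apply to binary machines trained separately and to multiclass machines trained jointly. Logistic and softmax losses are treated exactly. For binary and Crammer–Singer support vector machines, the bounds concern a specified solution that meets the optimality conditions to tolerance $\varepsilon$, rather than the exact minimizer. For support vector machines we also prove that order $\ell^2$ kernel evaluations are necessary, even when the trained machine is given.

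**Keywords:** Error Correcting Output Codes, Kernel Machines, Leave-One-Out Error, Model Selection.

## 1 Introduction and Notation

Error correcting output codes (ECOC) represent $Q$ classes by the rows $\mathbf M_q$ of a matrix $\mathbf M=(m_{qs})\in\{-1,0,1\}^{Q\times S}$ [2, 7]. One learns $\mathbf f=(f_1,\dots,f_S)$ from examples $(x_j,y_j)$, $j\le\ell$. An input $x$ is then assigned to the class that minimizes a decoding function $d(\mathbf M_q,\mathbf f(x))$. In the *multi-call* approach each $f_s$ is trained separately on the labels $m_{y_js}$. In the *single-call* approach they are trained together.

The multiclass margin of $t\in\mathbb R^S$ is
$$g(y,t)=\min_{q\ne y}d(\mathbf M_q,t)-d(\mathbf M_y,t).$$
Let $\mathbf f^i$ be trained without example $i$, let $\theta$ be the indicator of $[0,\infty)$, and put
$$\mathrm{Err}(\gamma)=\frac1\ell\sum_{i=1}^\ell\theta\big(\gamma-g(y_i,\mathbf f^i(x_i))\big).$$
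The LOO error is $\mathrm{Err}(0)$. It is a standard criterion for tuning kernel parameters, but its definition involves $\ell$ trainings.

For multi-call kernel machines with linear decoding, $d(\mathbf M_q,t)=-\mathbf M_q\cdot t$, the main theorem of Passerini, Pontil and Frasconi [17] (see also [18]) can be written as
$$\mathrm{Err}(0)\le\frac1\ell\sum_i\theta\Big(-g\big(y_i,\,(f_s(x_i)-m_{y_is}\Delta_i^s)_{s\le S}\big)\Big),\qquad \Delta_i^s=|\alpha_i^s|K^s(x_i,x_i).\tag{1}$$
Here $K^s$ is the kernel of machine $s$ and $\alpha_i^s$ is the coefficient of example $i$ in it. The correction $\Delta_i^s$ goes back to Jaakkola and Haussler [10]. It ignores how the other examples compensate for the one removed.

Other work recovers this compensation in two ways. The first is to iterate on each reduced problem. Okumura, Suzuki and Takeuchi [16] stop once two-sided bounds are tight enough, and Wang and Zou [23] share computations between the problems. With a kernel, one full gradient step on every reduced problem already takes order $\ell^3$ ordinary operations.

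The second is to linearize, as in the span rule [22] and approximate LOO [4, 19]. These estimates require a matrix inversion and are not bounds. Their accuracy is proved under conditions on the support vectors, the data distribution, or the variation of the Hessian [20]. RandALO [15] avoids the inversion by random probing, but it estimates the linearized quantity. Outside these two lines, Gunn [9] predicts the effect of deletions with vanishing error, under a stability assumption on the learner.

In this paper we obtain all LOO outputs to any fixed accuracy, on arbitrary data, in time nearly linear in the size of the Gram matrix. The algorithm is randomized, and the code and $C\kappa$ are held fixed. The machines, multi-call or single-call, have losses of logistic type or are support vector machines (SVMs) trained to a positive tolerance. We know of no published method with this guarantee. The main observation is that the nonlinear part of the response to a deletion has bounded $\ell_1$ norm. An *entrywise* approximation of one matrix therefore suffices for all $\ell$ reduced problems, provided its output is suitably denoised.

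Section 2 describes the machines and Section 3 proves the bounds. Section 4 compares them with (1) and shows that the exponent of $\ell$ is optimal.

## 2 Background on Kernel Machines

Let $K$ be a positive semidefinite kernel with reproducing kernel Hilbert space $\mathcal H$, and let $\kappa>0$ satisfy $K(x_j,x_j)\le\kappa$ for all $j$. A machine with $p$ outputs minimizes
$$\tfrac12\|f\|^2+C\sum_{j=1}^\ell V_j(f(x_j))\tag{2}$$
over $f\in\mathcal H^p$, where each $V_j:\mathbb R^p\to\mathbb R$ is convex. As in [17], any bias is part of the kernel. Removing example $i$ deletes the $i$-th term and leaves $C$ unchanged.

A multi-call ECOC consists of $S$ machines with $p=1$ and $V_j(t)=V(m_{y_js}t)$, possibly with different kernels. A single-call ECOC is one machine with $p=S$. We write $|\cdot|$ for the Euclidean norm.

### 2.1 Quasi-Self-Concordant Losses

Following Bach [3], we consider $C^3$ convex losses such that, for some $\mu\ge1$ and all $t,w,z$,
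$$|\nabla^3V_j(t)[w,z,z]|\le\mu|w|\,\nabla^2V_j(t)[z,z].\tag{3}$$
The minimizer of (2) is $f=\sum_j\alpha_jK(x_j,\cdot)$ with $\alpha_j=-C\nabla V_j(f(x_j))$. We associate with it the number
$$A=\max\Big\{1,\ \mu\kappa\max_j|\alpha_j|,\ C\kappa\max_j\|\nabla^2V_j(f(x_j))\|\Big\}.\tag{4}$$

The square and exponential losses satisfy (3). Our main example is
$$V_j^\nu(t)=\frac1\nu\ln\sum_{q=1}^Je^{\nu\psi_{jq}(t)},\qquad\psi_{jq}(t)=b_{jq}-a_{jq}\cdot t,\qquad|a_{jq}|\le\rho,\tag{5}$$
with $\nu,\rho\ge1$. Under the softmax weights, its Hessian is $\nu$ times the covariance of $a_{jq}$, and its third derivative is $-\nu^2$ times the third central moment. Hence (3) holds with
$$\mu=2\rho\nu,\qquad A\le1+2\nu\rho^2C\kappa.\tag{6}$$
For $\nu=1$ this family contains the logistic and softmax losses.

### 2.2 Support Vector Machines at a Given Tolerance

Now let $V_j=\max_q\psi_{jq}$. The pieces $0$ and $1-c_jt$ give the binary SVM with labels $c_j$. The pieces $\mathbf 1[q\ne y_j]-(\mathbf M_{y_j}-\mathbf M_q)\cdot t$ give a single-call machine, which for $\mathbf M=I$ is that of Crammer and Singer [6].

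Call $f$ a *$\tau$-solution* if
$$f=C\sum_{j,q}\pi_{jq}a_{jq}K(x_j,\cdot),$$
where each $\pi_j$ is a probability vector supported on pieces with $\psi_{jq}(f(x_j))\ge V_j(f(x_j))-\tau$. For $\tau=0$ these are the optimality conditions of (2). For the binary SVM they are the usual stopping test: a positive multiplier requires margin at most $1+\tau$, and a multiplier below $C$ requires margin at least $1-\tau$.

Since $\tau$-solutions are not unique, we specify one, using Nesterov's smoothing [14]. For $0<\tau\le1$ set
$$\nu=\frac2\tau\ln\Big(e+\frac{8J\ell C\kappa\rho^2}\tau\Big).$$
Let $\bar f$ minimize (2) with the losses (5). It has the form above, with $\pi_j$ the softmax weights. For each $j$, take the pieces lying more than $\tau/2$ below the maximum at $\bar f(x_j)$ and move their weight to the first maximal piece. We call the resulting $f$ the *$\tau$-machine*. The same $\nu$ is used when an example is removed.

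At most $Je^{-\nu\tau/2}$ weight is moved for each $j$. So at each of the $\ell$ sample points,
$$|f(x_j)-\bar f(x_j)|\le2\rho\ell C\kappa Je^{-\nu\tau/2}\le\frac\tau{4\rho}.\tag{7}$$
The difference of two pieces therefore changes by at most $\tau/2$, and the $\tau$-machine is a $\tau$-solution.

## 3 Bounds on the Leave-One-Out Error

We count real arithmetic operations. Square roots, random draws, and evaluations of the kernel, a loss, or its first two derivatives also have unit cost. The notation $\tilde O$ hides powers of $\log(2S\ell A/(\varepsilon\delta))$ and factors polynomial in $p$ and $J$. For multi-call logistic machines and SVMs, $p=1$ and $J=2$.

**Theorem 1.** *Let $0<\varepsilon\le1$ and $0<\delta<1$. Consider a multi-call or single-call ECOC on any data set, in one of two cases.*

*(a) The machines are exact minimizers for losses satisfying (3), and $A$ is the largest of their values (4).*

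*(b) The machines are $\tau$-machines with $\tau=\varepsilon$, and $A=1+\rho^2C\kappa/\varepsilon$.*

*Given the machines trained on the full sample (in case (b), the functions $\bar f$), a randomized algorithm computes vectors $t_{ij}\in\mathbb R^S$ in $\tilde O(SA^{14}\varepsilon^{-2}\ell^2)$ operations. With probability at least $1-\delta$ they satisfy*
$$\|t_{ij}-\mathbf f^i(x_j)\|_\infty\le\varepsilon\qquad\text{for all }i,j\le\ell.\tag{8}$$
*If each $g(y,\cdot)$ is $\Lambda$-Lipschitz in the maximum norm, then on this event the quantities*
$$\mathrm{Err}^\pm=\frac1\ell\sum_i\theta\big(\pm\Lambda\varepsilon-g(y_i,t_{ii})\big)$$
*satisfy*
$$\mathrm{Err}(-2\Lambda\varepsilon)\le\mathrm{Err}^-\le\mathrm{Err}(0)\le\mathrm{Err}^+\le\mathrm{Err}(2\Lambda\varepsilon).\tag{9}$$

Linear and soft-margin decoding have $\Lambda\le2S$. The log-likelihood decoding of [17], with its sigmoids fixed, is also Lipschitz.

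The proof uses a change of variables and three lemmas. Until Section 3.4 we consider one machine whose losses satisfy (3).

### 3.1 Removing One Example

We work in the finite-dimensional space of functions $\sum_jv_jK(x_j,\cdot)$ with $v_j\in\mathbb R^p$, which contains all the minimizers. Put
$$Zv=\kappa^{-1/2}\sum_jv_jK(x_j,\cdot),\qquad h_j=\kappa^{-1/2}h(x_j),\qquad|v|_1=\sum_j|v_j|.$$
Then $Z^*h=(h_1,\dots,h_\ell)$ and $|h_j|\le\|h\|$.

Substitute $f+h/(\mu\sqrt\kappa)$ into the objective without example $i$, and multiply by $\mu^2\kappa$. Up to a constant, the result is
$$F(h)=\tfrac12\|h\|^2+\beta\cdot h_i+\sum_{j\ne i}B_j(h_j),\qquad\beta=\mu\kappa\alpha_i,$$
where
$$B_j(t)=\mu^2\kappa C\big[V_j(f(x_j)+t/\mu)-V_j(f(x_j))\big]+\mu\kappa\,\alpha_j\cdot t.$$
If $h^*$ minimizes $F$, then
$$f^i(x_j)=f(x_j)+h_j^*/\mu.\tag{10}$$

Each $B_j$ is convex, vanishes with its gradient at $0$, and satisfies (3) with constant 1. By (4), $|\beta|\le A$ and $D_j:=\nabla^2B_j(0)\preceq AI$. Let $D$ be block diagonal with blocks $D_j$, and put
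$$H=I+ZDZ^*,\qquad R=Z^*H^{-1}Z.$$
Neither depends on $i$. Finally,
$$\nabla F(h)=Hh+Z\,r(Z^*h),\tag{11}$$
where $r$ acts on blocks by $r_j(t)=\nabla B_j(t)-D_jt$ for $j\ne i$ and $r_i(t)=\beta-D_it$.

The usual consequence of (3) compares Hessians up to a factor $e^{|t|}$, which would give a cost exponential in $A$. The first lemma controls the nonlinearity by the value of $B_j$ instead.

**Lemma 3.1.** *Let $B$ be one of the $B_j$. Write $|z|_t^2=\nabla^2B(t)[z,z]$ and $\omega(t)=\int_0^1|t|_{st}\,ds$. For all $t,z,w\in\mathbb R^p$:*

*(i) $|\nabla B(t)-\nabla^2B(0)t|\le B(t)$;*

*(ii) $\big||z|_{st}-|z|_0\big|\le\frac12\omega(t)|z|$ for $0\le s\le1$;*

*(iii) $\big|(\nabla^2B(t)-\nabla^2B(0))[z,w]\big|\le|w|\,\omega(t)\big(|z|_0+\frac12\omega(t)|z|\big)$;*

*(iv) $\omega(t)^2\le2\ln(3+|t|)\,B(t)$.*

**Proof.** Polarizing (3) and rescaling gives
$$|\nabla^3B(t)[w,z,z']|\le|w|\,|z|_t\,|z'|_t.\tag{12}$$
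The third derivative is symmetric, so any of its three arguments may carry the Euclidean norm. Put $\chi(s)=|t|_{st}^2$. Taylor's formula gives $B(t)=\int_0^1(1-s)\chi(s)\,ds$.

The inner product of the vector in (i) with $w$ equals $\int_0^1(1-s)\nabla^3B(st)[w,t,t]\,ds$. By (12) this is at most $|w|B(t)$, which proves (i).

For (ii), (12) gives $\big|\frac d{ds}|z|_{st}^2\big|\le|z|\,|t|_{st}\,|z|_{st}$. For $c>0$, the derivative of $(|z|_{st}^2+c)^{1/2}$ is thus at most $\frac12|z|\,|t|_{st}$ in absolute value. Integrate and let $c\to0$.

The left side of (iii) is $\big|\int_0^1\nabla^3B(st)[w,t,z]\,ds\big|\le|w|\int_0^1|t|_{st}|z|_{st}\,ds$. Now apply (ii).

For (iv), note that $|\chi'|\le|t|\chi$. The derivative of $s(1-s)\chi(s)$ has integral zero, so
$$\int_0^1\chi=2B(t)+\int_0^1s(1-s)\chi'\le(2+|t|)B(t).$$
With $c=1/(2+|t|)$, the Cauchy–Schwarz inequality gives
$$\omega(t)^2\le\int_0^1(1-s+c)\chi\,ds\int_0^1\frac{ds}{1-s+c}\le2B(t)\ln(3+|t|).\qquad\square$$

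### 3.2 An Entrywise Approximation of Low Rank

We approximate $R$ by combining random projections with linear solves, as Spielman and Srivastava [21] did for effective resistances. Their method uses a known square-root factorization, which a Gram matrix does not supply. We use a telescoping sum in its place.

Two published facts are needed.

* **Random projections** [1]. Fix $N$ vectors and $\zeta,\delta'\in(0,1)$. Let $\Theta$ have $k=O(\zeta^{-2}\log(2N/\delta'))$ columns and independent uniform entries $\pm k^{-1/2}$. With probability at least $1-\delta'$, all pairs of these vectors satisfy $|a^\top\Theta\Theta^\top b-a^\top b|\le\zeta|a||b|$.
* **Randomized coordinate descent** [12, Theorem 3.4]. For an $n\times n$ system $Ux=b$ with $U\succeq I$, a step costs $O(n)$ operations. It multiplies the expected squared $U$-norm of the error by at most $1-1/\operatorname{tr}U$.

**Lemma 3.2.** *Let $0<\eta\le1$. In $\tilde O(A\eta^{-2}\ell^2)$ operations one can compute matrices $X,Y$ with $\tilde O(\eta^{-2})$ columns such that, with probability at least $1-\delta$, every $p\times p$ block of $R-XY^\top$ has operator norm at most $\eta$. Here $\tilde O$ also hides powers of $\log(2/\eta)$.*

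**Proof.** It suffices to make every entry at most $\eta$ in absolute value, and then replace $\eta$ by $\eta/p$. Let $n=p\ell$ and $G=Z^*Z$. We have $0\preceq R\preceq G$, so the diagonal entries of $R$ are at most 1 and $R\preceq nI$. For $s\ge0$ define
$$P(s)=R(I+sR)^{-1}=Z^*\big(I+Z(D+sI)Z^*\big)^{-1}Z.$$
These matrices commute, decrease with $s$, and satisfy $sP(s)\preceq I$.

Put $s_0=0$ and $s_m=2^{m-1}/n$ for $m\ge1$. Let $m^*$ be the first index with $s_{m^*}\ge3/\eta$, so that $m^*=O(\log(2n/\eta))$. Write $P_m=P(s_m)$ and $w_m=s_{m+1}-s_m$. The identity $P_m-P_{m+1}=w_mP_mP_{m+1}$ gives
$$R=P_{m^*}+\sum_{m<m^*}w_mP_mP_{m+1}.$$
The entries of $P_{m^*}$ are at most $\eta/3$ in absolute value.

Since $w_0=1/n$ and $w_m=s_m$ for $m\ge1$, we always have $w_mP_m\preceq I$. Hence
$$w_mP_{m+1}^2\preceq w_mP_m^2\preceq P_m.$$
So the columns of $\sqrt{w_m}P_m$ and $\sqrt{w_m}P_{m+1}$ have squared norm at most $b_m=1/\max\{1,s_m\}$.

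For each $m<m^*$, choose a projection $\Theta_m$ for these columns with $\zeta=\eta/(3m^*b_m)<1$ and $\delta'=\delta/(2m^*)$. It has $\tilde O(b_m^2\eta^{-2})$ columns. Form $X$ by concatenating the matrices $w_mP_m\Theta_m$, and $Y$ by concatenating the matrices $P_{m+1}\Theta_m$. With probability at least $1-\delta/2$, the entries of $R-XY^\top$ are at most $2\eta/3$ in absolute value.

It remains to compute these columns. Factor $D+sI=LL^\top$ block by block. The Woodbury identity gives
$$P(s)=G-GLU^{-1}L^\top G,\qquad U=I+L^\top GL\succeq I,\qquad\operatorname{tr}U\le n(1+A+s).$$
Each column thus needs one linear solve. At level $m$ we have $s\le2/b_m$.

All the matrices involved have norm polynomial in $n,A,1/\eta$ and the number of columns. Solves of inverse polynomial accuracy therefore change the entries of $XY^\top$ by at most $\eta/3$. By Markov's inequality and a union bound, $\tilde O(n(A+1/b_m))$ coordinate steps per system achieve this accuracy in all systems, with probability at least $1-\delta/2$. Level $m$ costs
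$$\tilde O\big(b_m^2\eta^{-2}\cdot n^2(A+1/b_m)\big)=\tilde O(A\eta^{-2}n^2).\qquad\square$$

### 3.3 Solving the Reduced Problems

We run gradient descent on $F$ with the fixed preconditioner $H$. Reusing a Hessian is a known device for losses satisfying (3); see [13]. The difficulty here is that $XY^\top$ introduces an error in each of the $\ell$ blocks, and these errors must not accumulate when they pass through $r$.

We therefore choose, among the outputs compatible with the approximation, one that nearly minimizes $B_j$. For $p=1$ this is soft thresholding, used as in Donoho [8] to obtain an estimate no larger than the truth.

Set
$$W=4A^2\ln(7A),\qquad\eta=\frac\varepsilon{8W^{5/2}},\qquad\sigma=W\eta,\qquad T=\lceil2W^2\ln(4A/\varepsilon)\rceil.$$
Note that $W\ge7A^2$ and $\sigma\le\varepsilon/8$. Start from $v=0$ and repeat the following $T$ times.

1. Compute $\hat u=X(Y^\top v)$.
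2. Put $\tilde u_i=\hat u_i$. For $j\ne i$, find $\tilde u_j$ in the ball $|t-\hat u_j|\le\sigma$ at which $B_j$ is within $1/\ell$ of its minimum over that ball.
3. Replace $v$ by $(1-1/W)v-r(\tilde u)/W$.

**Lemma 3.3.** *If every block of $R-XY^\top$ has operator norm at most $\eta$, the final $v$ satisfies $|(XY^\top v)_j-h_j^*|\le\varepsilon$ for all $j$.*

**Proof.** Write $\|\phi\|_H^2=\langle\phi,H\phi\rangle$ and $\|\phi\|_*^2=\langle\phi,H^{-1}\phi\rangle$.

*Curvature.* The convex set $\Omega=\{F\le A^2/2\}$ contains $0$ and $h^*$. Since
$$F(h)\ge\tfrac12\|h\|^2-A\|h\|+\sum_{j\ne i}B_j(h_j),$$
we have $F\ge-A^2/2$, and every $h\in\Omega$ satisfies
$$\|h\|\le3A,\qquad\sum_{j\ne i}B_j(h_j)\le A^2.\tag{13}$$
For such an $h$ put $\omega_j^2=2\ln(7A)(B_j(h_j)+1/\ell)$. Then $\sum_{j\ne i}\omega_j^2\le W$.

By parts (ii) and (iv) of Lemma 3.1,
$$\nabla^2B_j(h_j)\preceq2D_j+\tfrac12\omega_j^2I,\qquad D_j\preceq2\nabla^2B_j(h_j)+\tfrac12\omega_j^2I.$$
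Sum over $j\ne i$, using $|\phi_j|\le\|\phi\|$ and $D_i\preceq AI$. This gives
$$\nabla^2F\preceq2H+\tfrac W2I,\qquad H\preceq2\nabla^2F+(A+\tfrac W2)I.$$
Both $H$ and $\nabla^2F$ dominate $I$, and $A+2\le W/2$. Therefore
$$H/W\preceq\nabla^2F(h)\preceq WH\qquad(h\in\Omega).\tag{14}$$

*The induction.* Associate with $v$ the function $h=H^{-1}Zv$ and the vector $u=Z^*h=Rv$. The algorithm never computes them. Let $\Phi_k=F(h)-F(h^*)$ after $k$ rounds, so that $\Phi_0=-F(h^*)\le A^2/2$. We prove that
$$|v|_1\le W,\qquad\Phi_k\le(1-W^{-2})^k\Phi_0+\varepsilon^2/32.\tag{15}$$
This holds for $k=0$. Assume it for $k$. Then $F(h)\le\varepsilon^2/32$, so $h\in\Omega$.

*The $\ell_1$ bound.* We have $|\hat u_j-u_j|\le\eta|v|_1\le\sigma$, so $u_j$ lies in the ball of step 2. Hence, for $j\ne i$,
$$|\tilde u_j-u_j|\le2\sigma\le1,\qquad B_j(\tilde u_j)\le B_j(u_j)+1/\ell.\tag{16}$$
Lemma 3.1(i) and (13) give
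$$|r(\tilde u)|_1\le A+A(3A+1)+A^2+1\le7A^2\le W.$$
The new $v$ is a convex combination of $v$ and $-r(\tilde u)$, so it satisfies the first part of (15).

*The gradient error.* Let $\mathbf e=r(\tilde u)-r(u)$. For $j\ne i$, consider a point $t$ on the segment from $u_j$ to $\tilde u_j$. By convexity and (16), $B_j(t)\le B_j(u_j)+1/\ell$ and $|t|\le3A+1$. Lemma 3.1(iv) gives $\omega(t)\le\omega_j$.

Take $\phi$ with $\|\phi\|_H\le1$. Then $|\phi_j|\le1$ and $\sum_j\phi_j^\top D_j\phi_j\le1$. Integrating Lemma 3.1(iii) along the segment gives
$$|\phi_j\cdot\mathbf e_j|\le2\sigma\omega_j\Big(\sqrt{\phi_j^\top D_j\phi_j}+\tfrac12\omega_j\Big)\qquad(j\ne i).$$
Also $|\phi_i\cdot\mathbf e_i|\le\sigma A$. Summing and applying the Cauchy–Schwarz inequality,
$$\|Z\mathbf e\|_*\le\sigma(A+2\sqrt W+W)\le2\sigma W=\frac\varepsilon{4\sqrt W}.\tag{17}$$

*Descent.* By (11), step 3 moves $h$ to $h^{(1/W)}$, where
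$$h^{(s)}=h-sH^{-1}(\nabla F(h)+Z\mathbf e).$$
Let $0\le s\le1/W$, and suppose the segment from $h$ to $h^{(s)}$ lies in $\Omega$. Taylor's formula, (14) and $Ws^2\le s$ give
$$F(h^{(s)})\le F(h)-\tfrac s2\|\nabla F(h)\|_*^2+\tfrac s2\|Z\mathbf e\|_*^2.\tag{18}$$
The right side is at most $1/16<A^2/2$. So the segment cannot reach the boundary of $\Omega$, and (18) holds at $s=1/W$.

The lower bound in (14), applied on the segment from $h$ to $h^*$, gives $\|\nabla F(h)\|_*^2\ge2\Phi_k/W$. Together with (17) and (18), this yields
$$\Phi_{k+1}\le(1-W^{-2})\Phi_k+\frac{\varepsilon^2}{32W^2},$$
which completes the induction.

By the choice of $T$, $\Phi_T\le\varepsilon^2/16$. Since $F$ is 1-strongly convex, $\|h-h^*\|\le\varepsilon/\sqrt8$. Thus $|(XY^\top v)_j-h_j^*|\le\sigma+\varepsilon/\sqrt8\le\varepsilon$. $\square$

### 3.4 Proof of Theorem 1

Consider case (a). For each machine, apply Lemma 3.2 once, with failure probability $\delta/S$ and the $\eta$ of Section 3.3. The matrices $X,Y$ have $\tilde O(A^{10}\varepsilon^{-2})$ columns. For each $i$, run the iteration and return $f(x_j)+(XY^\top v)_j/\mu$ for all $j$. By Lemma 3.3 and (10), every error is at most $\varepsilon/\mu\le\varepsilon$. This proves (8).

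Step 2 costs $\tilde O(1)$ operations per block. For $p=1$, take the point of the interval nearest to $0$. For $p\ge2$, use the ellipsoid method. It minimizes a convex function with values in $[0,b]$ on a ball, to accuracy $1/\ell$, in $O(p^2\log(2+b\ell))$ iterations [5, Section 2.2].

Here $b$ is polynomial in $A$. Indeed, (13) and Lemma 3.1 bound $B_j$, its gradient and its Hessian at $u_j$ by $W$. The ball lies within distance 1 of $u_j$, and over that distance (3) lets the Hessian grow by a factor of at most $e$.

A round therefore costs $\tilde O(A^{10}\varepsilon^{-2}\ell)$ operations. There are $T=\tilde O(A^4)$ rounds for each of the $\ell$ values of $i$. This gives the stated total, which dominates the cost of Lemma 3.2.

In case (b), apply the same procedure to $\bar f$, with accuracy 1 in Lemma 3.3. By (6), the value (4) for $\bar f$ is $\tilde O(1+\rho^2C\kappa/\varepsilon)$. The estimates are within $1/\mu\le\tau/4$ of $\bar f^i(x_j)$. By (7) for the reduced sample, they are within $\tau/2$ of $f^i(x_j)$. So (8) holds here too.

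Finally, put $g_i=g(y_i,\mathbf f^i(x_i))$ and $\hat g_i=g(y_i,t_{ii})$. By (8), $|g_i-\hat g_i|\le\Lambda\varepsilon$. Hence
$$g_i\le-2\Lambda\varepsilon\ \Rightarrow\ \hat g_i\le-\Lambda\varepsilon\ \Rightarrow\ g_i\le0\ \Rightarrow\ \hat g_i\le\Lambda\varepsilon\ \Rightarrow\ g_i\le2\Lambda\varepsilon.$$
Counting the indices gives (9). $\square$

We note three consequences. First, (9) has no additive sampling error, unlike an estimate obtained by retraining for a few random indices. The two bounds can disagree only on examples whose LOO margin is within $2\Lambda\varepsilon$ of zero. Retraining for those examples alone gives the exact LOO error on the event (8).

Second, the theorem sharpens (1) term by term. In the multi-call version of case (a), with $V$ nonincreasing, replace the correction in (1) by
$$\Delta_i^s=\min\big\{|\alpha_i^s|K^s(x_i,x_i),\ \ m_{y_is}\big(f_s(x_i)-(t_{ii})_s\big)+\varepsilon\big\}.$$
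By [17, Lemma 4.1] and (8), this is at least the true drop $m_{y_is}(f_s(x_i)-f_s^i(x_i))$ and exceeds it by at most $2\varepsilon$. If $d(\mathbf M_q,t)=\sum_sL(m_{qs}t_s)$ with $L$ nonincreasing, then $g(y,t)$ is nondecreasing in $m_{ys}t_s$ whenever $m_{ys}\neq0$. For these decoders, which include linear and Hamming decoding, the modified bound is valid on the event (8) and never exceeds the right side of (1).

Third, for the losses (5) the initial training need not be exact, and it fits within the same budget. If the gradient of (2) at $\hat f$ is $\xi$, then $\hat f$ exactly minimizes (2) minus $\langle\xi,\cdot\rangle$. This linear term leaves the form of $F$ unchanged, and by strong convexity it moves each reduced minimizer by at most $\|\xi\|$. The variance-reduced method of [11] makes $\sqrt\kappa\|\xi\|$ inverse polynomially small, with high probability, in $\tilde O((1+\nu\rho^2C\kappa)\ell)$ steps of cost $\tilde O(\ell)$ each.

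## 4 Comparison Between the Bounds and Their Minimal Cost

One Newton step cannot replace the iteration of Section 3.3. Take the logistic loss, $C=1$, and $\ell/2$ mutually orthogonal pairs of identical examples of norm 1. The training margin solves $t=2/(1+e^t)$. The LOO margin is the root of $t-1/(1+e^t)$, a function that is strictly concave for $t>0$. A Newton step from the training margin therefore misses the LOO margin, at every example, by a positive amount independent of $\ell$.

The next theorem shows that (1) can be as loose as possible, and that our dependence on $\ell$ is optimal up to logarithms.

**Theorem 2.** *Let $\ell=4n$ with $n\ge7$. Consider two classes, $\mathbf M=(1,-1)^\top$, linear decoding and the hinge loss, with $C=1$, $\kappa=2$ and $\varepsilon=\tau=1/100$. There are two families of Gram matrices with the following properties.*

*(i) All members have the same diagonal, the same SVM coefficients and the same training outputs. The right side of (1) equals 1 on all of them.*

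*(ii) The LOO error is $0$ on the first family and $4/\ell$ on the second, for the exact SVM and for any choice of $\tau$-solutions. On the event (8), both $\mathrm{Err}^-$ and $\mathrm{Err}^+$ equal it.*

*(iii) Suppose an algorithm is given the trained machine and identifies the family with probability at least $2/3$ on every input. Then it reads more than $\ell^2/1600$ Gram entries in the worst case.*

**Proof.** Let $\Pi$ be an $n\times n$ permutation matrix for the first family, and a permutation matrix with one of its ones erased for the second. Put
$$E=\Pi\otimes\begin{pmatrix}1&-1\\-1&1\end{pmatrix},\qquad N=\begin{pmatrix}0&E\\E^\top&0\end{pmatrix},\qquad\Gamma=2I+\frac N2-\frac2{13\ell}\mathbf 1\mathbf 1^\top.$$
Fix labels $c_j=\pm1$ and set $K(x_j,x_k)=c_jc_k\Gamma_{jk}$. We have $N\mathbf 1=0$ and $N^3=4N$. It follows that $\Gamma$ is positive definite, that $\Gamma\mathbf 1=\frac{24}{13}\mathbf 1$, and that
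$$\Gamma^{-1}=\frac I2-\frac N6+\frac{N^2}{24}+\frac{\mathbf 1\mathbf 1^\top}{24\ell}.$$

The SVM multipliers are $a=\frac{13}{24}\mathbf 1$, and every training margin $c_jf(x_j)$ is 1. Moreover $1-a_i\Gamma_{ii}=-(1-1/\ell)/12<0$, so (1) counts every example. This proves (i). The multipliers of $\bar f$ are also constant and determined by the eigenvalue $24/13$. Thus neither $\bar f$ nor the $\tau$-machine reveals anything about $\Pi$ through its coefficients or training outputs.

For (ii), consider $a^i=a-a_i\Gamma^{-1}e_i/(\Gamma^{-1})_{ii}$, where $e_i$ is the $i$-th unit vector. Its $i$-th entry is zero. The diagonal entries of $\Gamma^{-1}$ are at least $1/2$, and the others are at most $1/4$ in absolute value. So the remaining entries of $a^i$ lie in $[13/48,39/48]$. Since $(\Gamma a^i)_j=1$ for $j\ne i$, this vector solves the reduced problem.

The LOO margin $c_if^i(x_i)$ is therefore $1-a_i/(\Gamma^{-1})_{ii}$. It equals
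$$1-\frac{13}{12+1/\ell}\le-\frac1{14}$$
at the four examples belonging to an erased entry, and
$$1-\frac{13}{14+1/\ell}\ge\frac1{14}$$
at all other examples.

A $\tau$-solution of the reduced problem is the exact SVM for margin targets $1+b_j$ with $|b_j|\le\tau$. Let $\Gamma_{-i}$ be $\Gamma$ without row and column $i$. It is diagonally dominant by at least $11/13$, so $\|\Gamma_{-i}^{-1}b\|_\infty\le13\tau/11$. Adding $\Gamma_{-i}^{-1}b$ to the multipliers keeps them in $(0,1)$, and so gives the unique solution for these targets.

The off-diagonal absolute row sums of $\Gamma$ are at most $15/13$. Hence the margin at $x_i$ changes by at most $15\tau/11$. It keeps its sign and still exceeds $1/20$ in absolute value. Since $g(y_i,t)=2c_it$ and $\Lambda=2$, (9) completes the proof of (ii).

For (iii), note that each Gram entry depends on at most one entry of $\Pi$. Fix the random bits of an algorithm that reads at most $h\le n^2/100$ distinct entries of $\Pi$. Run it on a uniformly random permutation matrix, and let $k=\lceil n/6\rceil\ge2$.

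The times at which it finds its first $k$ ones determine all answers up to that point, and hence the positions of those ones. Any $k$ given positions are all ones with probability at most $(n-k)^{-k}$. The probability of finding $k$ ones is therefore at most
$$\binom hk(n-k)^{-k}\le\Big(\frac{eh}{k(n-k)}\Big)^k\le5^{-k}\le\frac1{25},$$
where we used $k(n-k)\ge5n^2/36$. So the expected fraction of ones found is at most $1/6+1/25$.

Now erase a uniformly chosen one. The run changes only if that entry was read, which has probability at most $1/6+1/25<1/3$. This remains true after averaging over the random bits. Success probability $2/3$ on both families would require the output to change with probability at least $1/3$. $\square$

## 5 Conclusions

For a fixed code, accuracy and $C\kappa$, the one-sided bound of Passerini, Pontil and Frasconi can be replaced by two-sided bounds that are tight up to a small margin, at nearly quadratic cost. This holds for logistic-type losses and for the $\tau$-machines of Section 2.2, whether they are trained separately or jointly.

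The new bounds hold with high probability, whereas (1) is deterministic. The factor $A^{14}$ has not been optimized, and we make no claim about practical running times. Whether nearly quadratic time is possible for the exact minimizer of the hinge loss remains open here.
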